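# The Price of Composability for Differentially Oblivious Compaction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neighbor-preserving differential obliviousness (NPDO), introduced by Zhou, Shi, Chan, and Maimon, lets one differentially oblivious algorithm run on the output of another. We determine the running time that this guarantee costs for *compaction*, the task of collecting the real elements of a length-$n$ array in any order. If composability is not required, compaction has a fully oblivious $O(n)$-time algorithm.

We work in the balls-and-bins model with $O(1)$ private registers, constant $\epsilon>0$, and $\delta=n^{-\Theta(1)}$. We require that inputs at Hamming distance one yield outputs at Hamming distance at most $c$, in the sense of $(\epsilon,\delta)$-NPDO. For every constant $c\ge2$, the optimal expected time of tight compaction is $\Theta(n\log^{(2c-2)}n)$, where $\log^{(h)}$ is the $h$-fold logarithm. If $g$ fillers may remain among the real elements, with $g$ between a large enough multiple of $\log n$ and $n^{1-\Omega(1)}$, the optimal time is $\Theta(n\log^{(2c-1)}n)$ for every constant $c\ge1$. Thus preserving Hamming neighbors costs a full logarithmic factor, and each further unit of distance applies two more logarithms to the overhead.

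We also obtain the same bounds without assuming NPDO, for algorithms that compose with every differentially oblivious second stage, including inefficient ones chosen after seeing the first stage's access pattern. Finally, in the same model, the $O(n\log\log n)$ running time of the edit-distance compaction algorithm of Zhou et al. is optimal even if the output order is unrestricted.

## 1 Introduction

An algorithm is differentially oblivious (DO) if its memory access pattern is differentially private [CCMS19]. This property alone does not survive composition. A first stage may turn neighboring inputs into distant outputs, and a second stage promises little for distant inputs. Zhou, Shi, Chan, and Maimon [ZSCM23] resolved the problem with a stronger notion, NPDO, which constrains the access pattern and the output jointly. Later work extended their composition theorem to advanced composition [ZZCS24] and to interactive pipelines [CSZZ26].

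The motivating example of [ZSCM23] is a database `Select` whose result feeds another operator. A `Select` is an instance of compaction: given an array of real elements and fillers, move the real elements to the front. Its known complexity depends on whether order matters.

- If the real elements must stay in order, full obliviousness needs $\Omega(n\log n)$ time in the balls-and-bins model [LSX19]. For standard parameters, DO reduces this to $\Theta(n\log\log n)$ [CCMS19]. Zhou et al. achieve NPDO with respect to edit distance in $O(n\log\log n)$ time.
- If any order is acceptable, there is a deterministic, fully oblivious $O(n)$-time algorithm [AKL+20].

**Can we give up order and keep composability?** A `Select` usually has no need to preserve order. Moreover, order is the reason that stable compaction fails to preserve Hamming neighbors, since deleting one element shifts all later ones. One might therefore hope to improve on [ZSCM23] in two ways at once, with a linear-time algorithm whose output can be passed to any algorithm that is DO for Hamming distance.

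**Earlier lower bounds do not apply.** The lower bounds for stable compaction [LSX19, CCMS19], and the recent one for DO priority queues [GHL26], use the fact that the task dictates the output order. For unordered compaction, no superlinear bound can follow from correctness and privacy of the access pattern, because the algorithm of [AKL+20] has both. Any obstacle must come from neighbor preservation itself. This leads to our question:

*How much running time does composability cost?*

### 1.1 Main Contribution: The Optimal Tradeoff Between Time and Output Distance

Let $k$ be the number of real elements. A compaction algorithm is *$g$-padded* if it puts them within the first $k+g$ output positions, and *tight* if $g=0$. It has *radius $c$* if it is NPDO with respect to Hamming distance one on inputs and Hamming distance at most $c$ on outputs. By group privacy, the radius multiplies the privacy parameter $\epsilon$ of the next stage.

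**Theorem 1.1 (Optimal tradeoff).** *Consider the balls-and-bins model with $O(1)$ private registers. Let $\epsilon>0$ and $c$ be constants, and let $\delta=n^{-\Theta(1)}$. The optimal expected running time of $(\epsilon,\delta)$-NPDO compaction with radius $c$ is*

1. *$\Theta(n\log^{(2c-2)}n)$ for tight compaction, if $c\ge2$;*
2. *$\Theta(n\log^{(2c-1)}n)$ for $g$-padded compaction, if $c\ge1$ and $C\log n\le g\le n^{1-\Omega(1)}$ for a sufficiently large constant $C$.*

*Tight compaction with radius one is impossible.*

The first cases are as follows.

| Requirement on outputs | Tight | Padded |
|---|---|---|
| None [AKL+20] | $\Theta(n)$ | $\Theta(n)$ |
| Radius 1 | impossible | $\Theta(n\log n)$ |
| Radius 2 | $\Theta(n\log\log n)$ | $\Theta(n\log^{(3)}n)$ |
| Radius 3 | $\Theta(n\log^{(4)}n)$ | $\Theta(n\log^{(5)}n)$ |

To our knowledge, this is the first running-time separation between NPDO and DO. It even separates NPDO from full obliviousness. In the other direction, radius three gives a composable tight `Select` that is asymptotically faster than the algorithm of [ZSCM23]. Unlike theirs, our algorithm assumes Hamming-neighboring inputs and does not preserve order.

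**Techniques and closest earlier work.** Following [LSX19, CCMS19], we view an access pattern as a bounded-degree routing graph. Counting distances in such graphs goes back to Pippenger and Valiant [PV76]. Our lower bound examines the alternating path between two neighboring outputs. Its edges come alternately from two executions, and long routes are rare in both. Consequently, each edge can typically be at most exponentially more expensive than those before it.

The closest earlier tradeoff arises in hashing. The kick trees of Bender, Farach-Colton, Kuszmaul, Kuszmaul, and Liu [BFK+22] assign balls to slots with $c$ moves per update and average probe complexity $O(\log^{(c)}n)$. They prove that this number of moves is optimal up to a constant factor. We borrow their idea of nested blocks whose sizes are powers of iterated logarithms.

Their theorems do not give ours. Their assignment may depend on the history of updates, and their lower bound amortizes over a long sequence of updates with fixed probe sequences. Here the output distribution depends only on the input, routing must be private, and each update may change the distribution of the routing graph by a factor $e^\epsilon$. We also need the exact number of logarithms gained per move, which turns out to be two. Low-sensitivity assignments without any routing cost were studied by Berger et al. [BKP+22].

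### 1.2 Additional Results: Other Routes to Composition

A lower bound for NPDO might only mean that the definition asks for too much. We show that the same cost follows from the composition guarantee itself.

**Theorem 1.2 (Any composable algorithm).** *In the same model, the time bounds of Theorem 1.1 remain valid if NPDO with radius $c$ is replaced by the following requirement: running any $(3,0)$-DO second stage for Hamming distance on the output gives a $(3c+1,\frac18)$-DO pipeline. Here the second stage may be inefficient and may depend on the first stage's access pattern.*

Section 5 also shows that if a linear-time compaction algorithm composes with all such $(1,0)$-DO second stages, then its composed privacy parameter is at least $(\frac12-o(1))\log^*n$.

One could instead keep the output relation of [ZSCM23], edit distance one, and drop only the order requirement. This saves nothing.

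**Theorem 1.3 (Edit distance).** *In the same model, for constant $\epsilon$ and $\delta\le n^{-\Omega(1)}$, tight compaction that is $(\epsilon,\delta)$-NPDO from Hamming distance one to edit distance one needs expected time $\Omega(n\log\log n)$, whatever order it outputs.*

## 2 Model and Preliminaries

### 2.1 Model of Computation

Real elements are opaque *balls*. A memory cell holds a ball or a filler $\bot$, together with $O(1)$ words of metadata. Words have $\Omega(\log n)$ bits, and the CPU has $r=O(1)$ private registers. In one step, the CPU accesses one cell and may move, copy, or erase balls among that cell and its registers. Balls cannot be split or encoded. The input and output tapes occupy fixed, disjoint addresses, and the output tape initially holds fillers.

The *view* $v$ is the sequence of accessed addresses, and $|v|$ is its length. Expected running time means the maximum over inputs of the expectation over the algorithm's coins. Algorithms must be correct with probability one.

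Our lower bounds charge only for memory accesses and allow unlimited private metadata. Our upper bounds charge for all word operations. They assume that the CPU can sample a uniform integer from a polynomially bounded range in one step, and can privately sample one truncated geometric variable.

### 2.2 Preliminaries

Logarithms are binary. Set $\log^{(0)}z=z$ and $\log^{(h)}z=\max\{1,\log\log^{(h-1)}z\}$. We write $y\sim_c y'$ if two arrays of equal length differ in at most $c$ positions. The random variable $\mathsf{Exec}(x)$ is the pair (view, output) of an execution on $x$.

An algorithm is $(\epsilon,\delta)$-DO if its view is $(\epsilon,\delta)$-differentially private.

**Definition 2.1 (NPDO [ZSCM23]).** Fix symmetric relations $\sim_{\rm in}$ and $\sim_{\rm out}$. For a set $S$ of (view, output) pairs, let $\mathcal N(S)$ consist of all $(v,y')$ such that $y'\sim_{\rm out}y$ for some $(v,y)\in S$. An algorithm is $(\epsilon,\delta)$-NPDO if, for all $x\sim_{\rm in}x'$ and all $S$,
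$$\Pr[\mathsf{Exec}(x)\in S]\le e^\epsilon\Pr[\mathsf{Exec}(x')\in\mathcal N(S)]+\delta.$$
It has *radius $c$* if the input relation is $\sim_1$ and the output relation is $\sim_c$.

**Theorem 2.2 (Composition [ZSCM23]).** *Let $\mathsf M_1$ be $(\epsilon_1,\delta_1)$-NPDO with countable view and output spaces. If $\mathsf M_2$ is $(\epsilon_2,\delta_2)$-DO for the output relation of $\mathsf M_1$, then $\mathsf M_2\circ\mathsf M_1$ is $(\epsilon_1+\epsilon_2,\delta_1+\delta_2)$-DO.*

**Definition 2.3 (Compaction).** A $g$-padded compaction algorithm receives $n$ cells, of which a secret number $k$ hold balls. It outputs $n+g$ cells containing each ball once, with all balls in the first $k+g$ positions and fillers elsewhere.

**Theorem 2.4 (Oblivious distribution [AKL+20]).** *There is a deterministic $O(a)$-time balls-and-bins algorithm $\mathsf{Distribute}$ with the following behavior. It receives an array of length $a$ with equally many cells marked as sources and as targets, and permutes the contents so that the sources land on the targets. Its view depends only on $a$, and its permutation depends only on the marks.*

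Tight compaction is the case where the targets form a prefix. As in [AKL+20], $\mathsf{Distribute}$ also gives an exactly uniform oblivious permutation in $O(a\log a)$ time: recursively permute both halves, then distribute the first half to a uniformly random set of positions.

A uniform subset of a given secret size can be marked in one scan. Each candidate is selected with probability equal to the number still needed divided by the number of candidates left.

## 3 A Lower Bound for NPDO Compaction

**Theorem 3.1 (Main lower bound).** *Let $n\ge3$, $\epsilon\ge0$, and $\delta\le1/2$. Suppose a $g$-padded compaction algorithm is $(\epsilon,\delta)$-NPDO with radius $c\ge1$. Its expected running time $T$ satisfies*
$$T\ \ge\ \frac{n}{160(r+1)}\left(\log^{(h)}\frac{n}{g+1}-10\epsilon\right)$$
*with $h=2c-1$. If $g=0$, then necessarily $c\ge2$, and the inequality also holds with $h=2c-2$.*

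### 3.1 Routing Costs

We use inputs whose $i$-th cell holds either $\bot$ or a distinct ball named $i$. An input is then a set $X\subseteq[n]$, and an output is a matching $O$ between $X$ and output positions.

A view $v$ defines a directed acyclic graph. There is a source for each input cell, a vertex for each step, and a sink for each output cell. For every address, draw a path through its source (if any), the steps accessing it in chronological order, and its sink (if any). Also join each step to the next.

The *cost* $d_v(i,p)$ is the least number of step vertices on a path from input $i$ to output $p$. It is infinite if there is no such path.

**Lemma 3.2.** *For every view $v$, input index $i$, and output position $p$,*
$$\sum_{p'}2^{-d_v(i,p')}\le1,\qquad \sum_{i'}2^{-d_v(i',p)}\le1. \tag{1}$$
*Every execution with view $v$ and output $O$ satisfies*
$$\sum_{(i,p)\in O}d_v(i,p)\le(r+1)|v|. \tag{2}$$

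*Proof.* Steps have in-degree and out-degree at most two, while sources and sinks have degree at most one. A random forward walk from $i$ ends at $p'$ with probability at least $2^{-d_v(i,p')}$, and these events are disjoint. A backward walk from $p$ proves the other half of (1).

For (2), trace each output ball back to its input cell. At every step on the resulting path, the ball is in a register or in the accessed cell when the step begins. Each step therefore lies on at most $r+1$ of these paths. ∎

### 3.2 Proof of the Main Lower Bound

We call the claim with $h=2c-1$ the *padded case*, and the claim with $g=0$ and $h=2c-2$ the *tight case*. Assume $T<\infty$, and set
$$k=\lceil n/2\rceil,\qquad \alpha=\frac{2(r+1)T}{n},\qquad t_1=8\alpha+2\epsilon+8,\qquad t_{\ell+1}=2^{4t_\ell}.$$
All costs are at least one, so (2) gives $\alpha\ge1$. Also $t_1+\dots+t_\ell\le2t_\ell$.

Fix a view $v$. A *walk* is a sequence $w_0,\dots,w_\ell$ that alternates between input indices and output positions, starting with an input index. It is *cheap* if, for every $a\le\ell$, the pair $w_{a-1},w_a$ has cost at most $t_a$. By (1), at most $2^{t_1+\dots+t_\ell}$ cheap walks of length $\ell$ end at a given index or position.

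For an output $O$, define the following subsets of $[n]$.

- $\mathsf{Far}_\ell(v,O)$ contains the starting points of cheap walks of length $\ell-1$ that end at an endpoint of a pair in $O$ of cost greater than $t_\ell$.
- $\mathsf{End}(v,O)$ contains the starting points of cheap walks of length at most $h$ that end at a *terminal*. In the padded case, the terminals are the positions in $[k+g]$ left empty by $O$. In the tight case, the only terminal is the ball that $O$ puts in position $k$.

Let $U(v,O)$ be the union of $\mathsf{Far}_\ell(v,O)$ over odd $\ell\le h$, and let $U'(v,O)$ be the union over even $\ell\le h$. In the tight case, add $\mathsf{End}(v,O)$ to $U(v,O)$. In the padded case, add it to $U'(v,O)$.

**Lemma 3.3 (Alternating path).** *Let $|X|=k$ and $j\in X$. Let $O$ and $O'$ be correct outputs for $X$ and $X\setminus\{j\}$, with $O\sim_cO'$. Then $j\in U(v,O)\cup U'(v,O')$ for every view $v$.*

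**Interpretation.** To repair the removal of $j$, the algorithm must either reach a terminal using cheap routes or have an expensive route near $j$. Each of the two sets in the lemma is determined by a single execution, without reference to $j$. We can therefore choose $j$ at random.

We first derive the theorem from the lemma.

*Proof of Theorem 3.1.* We treat $g=0$, $c=1$ at the end, so assume $h\ge1$. Fix $X$ and $j$ as in the lemma. Let $S$ consist of the pairs $(v,O)$ in the support of $\mathsf{Exec}(X)$ with $j\notin U(v,O)$. By the lemma, every $(v,O')\in\mathcal N(S)$ in the support of $\mathsf{Exec}(X\setminus\{j\})$ has $j\in U'(v,O')$. NPDO gives
$$\tfrac12\le1-\delta\le\Pr[j\in U(\mathsf{Exec}(X))]+e^\epsilon\Pr[j\in U'(\mathsf{Exec}(X\setminus\{j\}))].$$

Average over a uniform $k$-set $X$ and a uniform $j\in X$. Given $X$ and its execution, $j$ is uniform over $k\ge n/2$ indices. Given $X\setminus\{j\}$ and its execution, $j$ is uniform over $n-k+1\ge n/2$ indices. Hence
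$$\tfrac12\le\tfrac2n\left(\mathbb E|U|+e^\epsilon\,\mathbb E|U'|\right). \tag{3}$$

By (2), either execution has at most $(r+1)|v|/t_\ell$ pairs of cost greater than $t_\ell$. The parity of $\ell$ determines which endpoint of such a pair a walk of length $\ell-1$ can reach. Thus, in either execution,
$$\tfrac2n\,\mathbb E|\mathsf{Far}_1|\le\frac{\alpha}{t_1}\le\frac18.$$
For $\ell\ge2$, since $e^\epsilon\alpha\le2^{t_1}$,
$$e^\epsilon\cdot\tfrac2n\,\mathbb E|\mathsf{Far}_\ell|\le e^\epsilon\alpha\,\frac{2^{2t_{\ell-1}}}{t_\ell}\le2^{-t_{\ell-1}}.$$
These last bounds sum to less than $1/8$.

The execution to which we apply $\mathsf{End}$ has exactly $g+1$ terminals. Summing over walk lengths gives $|\mathsf{End}|\le2(g+1)2^{2t_h}$. Substituting in (3), we obtain
$$\frac14\le\frac{4e^\epsilon(g+1)2^{2t_h}}{n},\qquad\text{so}\qquad\frac{n}{g+1}\le16e^\epsilon2^{2t_h}\le t_{h+1}.$$
Since $5t_{\ell+1}\le2^{5t_\ell}$, taking $h$ logarithms yields
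$$\log^{(h)}\frac{n}{g+1}\le5t_1\le80\alpha+10\epsilon.$$
This is the claimed inequality.

Finally, suppose $g=0$ and $c=1$. An output for $[n]$ and an output for $[n]\setminus\{j\}$ differ at position $n$ and at the position of $j$. They can be neighbors only if these positions coincide. NPDO therefore forces each $j$ to be last with probability at least $1-\delta\ge1/2$ on input $[n]$. This is impossible for $n\ge3$. ∎

*Proof of Lemma 3.3.* In the union of the matchings $O$ and $O'$, the ball $j$ has degree one. Its component is a path whose odd-numbered edges belong to $O$ and whose even-numbered edges belong to $O'$. Every ball matched by $O'$ is also matched by $O$, so the path ends at a position. Write it as
$$j=b_1,\ p_1,\ b_2,\ p_2,\ \dots,\ b_z,\ p_z.$$
The position $p_z\in[k+g]$ is empty in $O'$. The outputs differ at each of $p_1,\dots,p_z$, so $z\le c$.

In the padded case, this is a walk of length $2z-1\le h$ ending at a terminal of $O'$. In the tight case, $O'$ fills $[k-1]$, so $p_z=k$. Dropping the last edge leaves a walk of length $2z-2\le h$ ending at the terminal $b_z$ of $O$.

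If the walk is cheap, then $j$ lies in the relevant set $\mathsf{End}$. Otherwise, let $\ell$ be the first index whose edge costs more than $t_\ell$. Then $j\in\mathsf{Far}_\ell(v,O)$ if $\ell$ is odd, and $j\in\mathsf{Far}_\ell(v,O')$ if $\ell$ is even. ∎

## 4 A Matching Compaction Algorithm

**Theorem 4.1 (Main upper bound).** *Let $n$ be sufficiently large, $n^{-1/2}\le\epsilon\le1$, and $2^{-n^{1/10}}\le\delta\le1/n$. There are $(\epsilon,\delta)$-NPDO compaction algorithms with radius $c$ and expected running time*
$$O\big(n\,(c+\log^{(h)}(n/\delta))\big)$$
*in both of the following cases:*

1. *tight compaction, with $c\ge2$ and $h=2c-2$;*
2. *$g$-padded compaction, with $g=2\lceil\epsilon^{-1}\ln(2/\delta)\rceil$, $c\ge1$, and $h=2c-1$.*

### 4.1 Roadmap and Intuition

Consider tight compaction with radius two. Set aside a reserve of about $n/\log n$ balls. Hash the others into blocks of polylogarithmic size, giving each block slightly more output slots than it expects balls. Place the balls at random within each block, at cost $O(\log\log n)$ per ball. Then permute the reserve at random onto the remaining positions of $[k]$, at total cost $O(n)$. A new non-reserve ball takes a spare slot in its block, and the reserve ball that would have used this slot goes to position $k+1$. Only two positions change.

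To use smaller blocks, we alternate two kinds of levels. An odd level places the leftover balls into a slightly larger supply of fresh slots. An even level fills the leftover slots from a slightly larger supply of fresh balls. Each level leaves exponentially fewer items to the next, which can therefore afford exponentially larger blocks. Yet two consecutive levels add only one changed position.

Small blocks overflow with probability far greater than $\delta$, so we cannot dismiss their overflow as a failure event. We show that the count of changed positions is unaffected by overflow at any level before the last local one.

### 4.2 RandMatch Algorithm

The subroutine receives an array of length $a$ with a marked set $A$ of balls, an array of length $b$ with a marked set $P$ of empty slots, and a public cap $q$. The marks are secret.

> **$\mathsf{RandMatch}(A,P,q)$**
>
> - Compute $t=\min\{|A|,|P|,q\}$. By scanning, select independent uniform $t$-subsets of $A$ and $P$.
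> - Move the selected balls to the corresponding cells of a scratch array of length $a$, with fillers elsewhere. Compact it and keep the first $\min\{a,b,q\}$ cells.
> - Permute these cells uniformly and obliviously, and extend them with fillers to length $b$.
> - Use $\mathsf{Distribute}$ to align the balls with the selected slots, and copy them into those slots in one scan.

Given the set of occupied cells after the permutation, the order of the balls is uniform. The result is therefore a uniform matching of size $t$ between $A$ and $P$. The view depends only on $(a,b,q)$, and the time is $O(1+a+b+q\log q)$.

**Lemma 4.2.** *Add one item $z$ to $A$ or to $P$. The matchings $M$ without $z$ and $M^+$ with $z$ can be coupled so that one of the following holds:*

1. *$M^+=M$;*
2. *$M^+$ is $M$ together with one pair containing $z$;*
3. *$M^+$ is $M$ with one matched item replaced by $z$.*

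*Proof.* By symmetry, assume $z$ is a ball. Sample $M^+$. If its size is $t+1$, then $|A|=t$ and $z$ is matched; delete its pair. If its size is $t$ and $z$ is unmatched, keep it. Otherwise, replace $z$ by a uniform unmatched ball of $A$, which exists because $|A|\ge t$.

The resulting matching has size $t$, and its law is invariant under permutations of $A$ and of $P$. These permutations act transitively on matchings of size $t$, so the law is uniform. ∎

### 4.3 AltCompact Algorithm

**Parameters.** By appending fillers, assume $n$ is a power of two. Let $g=2\lceil\epsilon^{-1}\ln(2/\delta)\rceil$ in both cases of the theorem. In the tight case, $g$ only bounds the noise.

We may assume that $h=1$ or $\log^{(h-1)}(n/\delta)\ge256$. Otherwise, decrease $c$ until this first holds, which happens at the latest when $h\le2$. A smaller radius is a stronger guarantee, and the new $h$ has $\log^{(h)}(n/\delta)=O(1)$.

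Set $L_{h+1}=n/\delta$. For $\ell=h,\dots,1$, let $L_\ell$ be the least power of two that is at least $\log L_{\ell+1}$. Downward induction gives
$$\log^{(h+1-\ell)}(n/\delta)\le L_\ell\le4\log^{(h+1-\ell)}(n/\delta).$$
Also $L_{\ell+1}\le2^{L_\ell}$. For $2\le\ell\le h$, we have $L_\ell\ge256$ and $L_{\ell+1}\ge2L_\ell$. Define
$$\theta_1=1,\qquad\theta_\ell=1/L_\ell\ \ (2\le\ell\le h),\qquad\theta_{h+1}=0.$$
The assumptions on $\epsilon$ and $\delta$ give $g=O(n^{3/5})$ and $L_h=O(n^{1/10})$. In particular, $g\le\theta_hn/32$.

For $1\le\ell<h$, split $[n]$ into consecutive *level-$\ell$ blocks* of length $B_\ell=L_{\ell+1}^4$. These partitions are nested. The cap at level $\ell$ is $q_\ell=2\theta_\ell B_\ell$, and the final cap is $Q=2(\theta_hn+g)$.

For an integer $K$ with $\theta_hn<K\le n$, put $\rho=K/n$ and
$$\mu_\ell=\min\{\rho,\theta_\ell\}-\min\{\rho,\theta_{\ell+1}\}\ \ (1\le\ell\le h),\qquad\mu_0=\mu_{h+1}=0,$$
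$$\sigma_\ell=\mu_\ell+\mu_{\ell+1}\ \ (0\le\ell\le h).$$
Then $\mu_h=\theta_h$, and each $n\sigma_\ell$ is an integer. The $\sigma_\ell$ with even indices sum to $\rho$, as do those with odd indices.

> **$\mathsf{AltCompact}_h(x)$**
>
> 1. Count the $k$ balls. Sample $G\in\{0,\dots,g\}$ with probability proportional to $e^{-\epsilon|G-g/2|}$. Set $K=k-G$ and $m=K+g$. If $K\le\theta_hn$, go to Step 5.
> 2. Give every input cell, real or filler, an independent *label*. It consists of a uniform *location* in $[n]$ and an independent even *class* $\ell\in\{0,\dots,h\}$, chosen with probability $\sigma_\ell/\rho$. Sort the cells by location using an ordinary counting sort.
> 3. For every odd $\ell<h$, create a *slot* of class $\ell$ at each location $u$ with $\lfloor u\sigma_\ell\rfloor>\lfloor(u-1)\sigma_\ell\rfloor$. Identify the slots, in order of location, with the first output positions.
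> 4. For $\ell=1,\dots,h-1$ and each level-$\ell$ block, run $\mathsf{RandMatch}$ with cap $q_\ell$ on the cells and slots located in the block:
>    - if $\ell$ is odd, mark the unplaced balls of class below $\ell$ and the slots of class $\ell$;
>    - if $\ell$ is even, mark the empty slots of class below $\ell$ and the balls of class $\ell$.
> 5. Let $P$ be the empty positions in $[k]$ if $h$ is even, and in $[m]$ if $h$ is odd. Using all $n$ cells and the first $m$ output positions, run $\mathsf{RandMatch}$ between the unplaced balls and $P$. Use cap $Q$ if $|P|\le Q$, and cap $m$ otherwise.

We call balls and slots *items*. At level $\ell$, the marked items of class $\ell$ are the *supply*, and the other marked items are the *demand*. The densities are chosen so that the demand is about $\mu_\ell$ per location and the supply is about $\mu_\ell+\mu_{\ell+1}$. The unused supply becomes demand at the next level. Demand that remains unmatched is called *overflow*.

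The view is determined by $K$, the labels, and whether $|P|\le Q$.

### 4.4 Analysis

We first track one additional ball through Step 4. Fix $K>\theta_hn$ and the labels. Let $x^+$ be obtained from $x$ by replacing a filler with a ball $j$. We say that the two runs are in

- a *ball state* if they have the same empty slots, and the unplaced balls of $x^+$ are those of $x$ plus one more;
- a *slot state* if they have the same unplaced balls, and the empty slots of $x$ are those of $x^+$ plus one more.

**Lemma 4.3 (One difference).** *The runs can be coupled so that, after every level $\ell\le h-1$, one of the following holds:*

- *they are in a ball state, and their outputs differ in at most $\lceil\ell/2\rceil$ positions;*
- *they are in a slot state, and their outputs differ in at most $\lfloor\ell/2\rfloor+1$ positions.*

*If $j$ has class greater than $\ell$, they are in a ball state with extra ball $j$ and identical outputs.*

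*Proof.* Initially the runs are in a ball state with identical outputs. Use the same matching in every call with the same marked sets. In the at most one call per level where the extra item is marked, use Lemma 4.2. The last assertion follows because $j$ has not yet been marked.

If an extra ball is marked, it stays unplaced, takes an otherwise empty slot, or displaces another ball. These outcomes give a ball state, a slot state, and a ball state, respectively. At most one new position differs.

Suppose an extra slot $p$ is marked. The outputs already differ at $p$. There are three outcomes.

- The slot stays empty in the run on $x$, and nothing changes.
- It receives a ball that stays unplaced in the run on $x^+$. This gives a ball state with no new difference.
- It receives a ball that occupies another slot $p'$ in the run on $x^+$. This gives a slot state with one new difference, at $p'$.

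Now let $\ell$ be odd. An extra slot was filled in the run on $x^+$ at an earlier level, so its class is below $\ell$ and it is not marked. A slot state is thus unchanged. A ball state begins with at most $(\ell-1)/2$ differences and ends with at most $(\ell+1)/2$, which is allowed in either state.

Let $\ell$ be even. A slot state begins with at most $\ell/2$ differences. It ends as a ball state with at most $\ell/2$, or as a slot state with at most $\ell/2+1$. An extra ball is marked only if its class is $\ell$. Such a ball cannot have been placed in the run on $x$, so it is $j$ and the outputs were identical. The level then ends with at most one difference. ∎

Call a run *good* if it skips Steps 2–4, or if it has no overflow at level $h-1$ and $|P|\le Q$. A run that skips these steps also has $|P|\le m\le\theta_hn+g\le Q$.

**Lemma 4.4 (Overflow).** *For every input and every possible value of $K$, the run is good with conditional probability at least $1-\delta/4$.*

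*Proof.* Assume $K>\theta_hn$, so $h\ge2$. For a level-$\ell$ block $\beta$, let $C_i(\beta)$ count its items of class $i$. Let $D_\ell(\beta)$ and $F_\ell(\beta)$ be the sizes of its demand and overflow, and put
$$Z_i=C_i-C_{i-1}+\dots\pm C_0.$$
Each earlier match removes one ball and one slot from the same block. Among classes below $\ell$, the unmatched items of the kind opposite to the demand are exactly the overflow of level $\ell-1$. Therefore
$$D_\ell(\beta)=Z_{\ell-1}(\beta)+\sum_{\beta'\subseteq\beta}F_{\ell-1}(\beta'),\qquad F_\ell=\max\{0,\ D_\ell-C_\ell,\ D_\ell-q_\ell\}. \tag{4}$$
The sum ranges over level-$(\ell-1)$ blocks and is zero when $\ell=1$. In particular, all these counts are determined by the labels of the balls located in $\beta$.

We prove by induction that
$$\mathbb E F_\ell(\beta)\le L_{\ell+2}^{-4}\qquad(1\le\ell<h). \tag{5}$$
If $\rho\le\theta_{\ell+1}$, then $\sigma_0=\dots=\sigma_{\ell-1}=0$ and there is no demand. Otherwise $\mu_{\ell+1}\ge\theta_{\ell+1}/2$. Write $L=L_{\ell+1}$ and $B=B_\ell=L^4$, so that $\theta_{\ell+1}B=L^3$.

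*Expectations.* For odd $i\le\ell$, we have $|C_i-\sigma_iB|\le1$. For even $i$, we have $\mathbb EC_i=\sigma_iB\,k/K$, where $0\le k-K\le g$. The alternating sum of the $\sigma_i$ telescopes, so for $i\le\ell$,
$$|\mathbb EZ_i-\mu_{i+1}B|\le Bg/n+\ell\le L^3/16.$$
Here we used $g/n\le\theta_{\ell+1}/32$ and $\ell\le L$. By induction, the sum in (4) has expectation at most $BL^{-4}=1$. It follows that
$$\mathbb E[D_\ell-C_\ell]\le-\mu_{\ell+1}B+L^3/8\le-L^3/4,$$
$$\mathbb E[D_\ell-q_\ell]\le(\mu_\ell-2\theta_\ell)B+L^3/8\le-L^3/4.$$

*Concentration.* Let $Y$ be either $D_\ell-C_\ell$ or $D_\ell-q_\ell$. Let $Y^{(i)}$ be its value when ball $i$ is omitted and all parameters stay fixed. Then
$$|Y-Y^{(i)}|\le\mathbf 1[\text{ball }i\text{ is located in }\beta].$$
Indeed, a ball of class below $\ell$ changes $D_\ell$ by at most one, by Lemma 4.3, and does not change $C_\ell$. Any other ball can change only $C_\ell$, by at most one.

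Expose the $k$ labels one at a time. Since $Y^{(i)}$ does not depend on label $i$, the $i$-th martingale difference of $Y$ equals that of $Y-Y^{(i)}$. It has absolute value at most two and conditional variance at most $B/n$. Take $\lambda=1/(8L)$ and use $e^z\le1+z+z^2$ for $|z|\le1$. Since $k\le n$,
$$\mathbb Ee^{\lambda Y}\le\exp(\lambda\,\mathbb EY+\lambda^2B)\le e^{-L^2/64}.$$
As $\max\{Y,0\}\le e^{\lambda Y}/\lambda$ and $L\ge256$, equation (4) gives
$$\mathbb EF_\ell\le16L\,e^{-L^2/64}\le2^{-4L}\le L_{\ell+2}^{-4}.$$
This proves (5).

*The last level.* By (5) and a union bound, overflow occurs at level $h-1$ with probability at most $n(\delta/n)^4\le\delta/8$.

If $h$ is odd and there is no such overflow, all $K-\theta_hn$ slots are filled. Then $|P|=\theta_hn+g\le Q$.

If $h$ is even and there is no such overflow, the unplaced balls are exactly those of class $h$, and $|P|$ equals their number. The number of class-$h$ balls is binomial with mean $\theta_hn\,k/K\le\theta_hn+g=Q/2$. By the Chernoff bound, it exceeds $Q$ with probability at most $e^{-Q/6}$. This is at most $\delta/8$, because $Q=\Omega(n^{9/10})$. ∎

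The next three theorems prove Theorem 4.1.

**Theorem 4.5.** *$\mathsf{AltCompact}_h$ is always a tight compaction if $h$ is even, and always a $g$-padded compaction if $h$ is odd.*

*Proof.* Step 3, if executed, creates at most $K\le k$ slots. Also $k\le m\le k+g$. In Step 5, the number of unplaced balls is therefore at most $|P|$, which is at most the cap. All remaining balls are placed in the required range. ∎

**Theorem 4.6.** *$\mathsf{AltCompact}_h$ has expected running time $O(n(h+\log^{(h)}(n/\delta)))$.*

*Proof.* Steps 1–3 take $O(nh)$ time. Since $\log q_\ell=O(L_\ell)$, level $\ell$ takes time
$$O\big(n+(n/B_\ell)\,q_\ell\log q_\ell\big)=O(n+n\theta_\ell L_\ell).$$
This is $O(nL_1)$ for $\ell=1$ and $O(n)$ for every later level.

In a good run, Step 5 takes $O(n+Q\log Q)$ time. This is $O(n)$ if $h\ge2$, because $\theta_h\le1/\log n$. It is $O(n\log n)=O(nL_1)$ if $h=1$. Any other run spends $O(n\log n)$ on Step 5, and such runs have probability $O(1/n)$. ∎

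**Theorem 4.7.** *$\mathsf{AltCompact}_h$ is $(\epsilon,\delta)$-NPDO with radius $c$, where $h=2c-1$ or $h=2c-2$.*

*Proof.* If neighboring inputs differ by replacing one ball with another, the same coins give identical views and outputs at distance at most one. It remains to consider $x$ with $k$ balls and $x^+$ with an additional ball $j$.

Fix a value of $K$ that is possible for both inputs. Use the same labels, and couple Step 4 by Lemma 4.3. With probability at least $1-\delta/2$, both runs are good, and then their views agree. On this event, we couple Step 5 as follows. If Steps 2–4 were skipped, the runs are in a ball state with extra ball $j$ and identical outputs.

*Case 1: $h=2c-1$.* All slots created in Step 3 are filled in both runs. The runs are therefore in a ball state, with at most $(h-1)/2=c-1$ differences. Step 5 matches all remaining balls in both runs, so the second outcome of Lemma 4.2 occurs. This adds one difference.

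*Case 2: $h=2c-2$, slot state.* There are at most $\lfloor(h-1)/2\rfloor+1=c-1$ differences, including the extra slot $p$. The runs have the same unplaced balls. Their sets $P$ differ only in that $x$ has $p$ where $x^+$ has $k+1$. Use the same matching under this identification. The only new difference is at $k+1$.

*Case 3: $h=2c-2$, ball state.* If Step 4 was executed, only balls of class $h$ are unplaced, so the extra ball is $j$ and the outputs are identical. The same holds if Step 4 was skipped. Sample the final bijection for $x^+$. If $j$ is at $k+1$, delete it. Otherwise, move the ball at $k+1$ to the position of $j$, deleting $j$. The law of the result is invariant under permutations of the other balls, so it is the uniform bijection for $x$. At most $2\le c$ positions differ.

Thus, for every set $S$ and every common value of $K$,
$$\Pr[\mathsf{Exec}(x)\in S\mid K]\le\Pr[\mathsf{Exec}(x^+)\in\mathcal N(S)\mid K]+\delta/2.$$
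The probabilities of a common value of $K$ under the two inputs differ by a factor at most $e^\epsilon$. Each input has one further value, of probability at most $e^{-\epsilon g/2}\le\delta/2$. Summing over $K$ proves the NPDO inequality. The same coupling proves it with $x$ and $x^+$ exchanged. ∎

Theorem 1.1 follows from Theorems 3.1 and 4.1, running the algorithm with parameters $\min\{\epsilon,1\}$ and $\min\{\delta,1/n\}$. For constant $h\ge1$, replacing $n$ by $n^{\Theta(1)}$ changes $\log^{(h)}n$ by at most a constant factor.

## 5 Application: A Lower Bound Without Assuming NPDO

An *$\eta$-DO second stage* is a family $(\mathsf M_2^v)_v$ of algorithms, each $(\eta,0)$-DO for $\sim_1$. The pipeline first runs $\mathsf M_1$, obtaining view $v$ and output $y$, and then runs $\mathsf M_2^v(y)$. We place no computational restriction on the second stage.

**Lemma 5.1.** *Suppose that the pipeline of a compaction algorithm $\mathsf M_1$ with every $\eta$-DO second stage is $(\epsilon,\delta)$-DO. Then, for every $c\ge1$, $\mathsf M_1$ is $(\epsilon,\ 2\delta+e^{\epsilon-\eta(c+1)})$-NPDO with radius $c$.*

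*Proof.* Fix $S$. Let $\Delta_v(y)$ be the Hamming distance from $y$ to $\{y':(v,y')\in S\}$, taken to be infinite if this set is empty. The algorithm $\mathsf M_2^v$ computes $\Delta_v(y)$ with a fixed access pattern. It then accesses a reserved address with probability
$$f_v(y)=\tfrac12e^{-\eta\Delta_v(y)}.$$
On neighboring arrays, $f_v$ changes by a factor at most $e^\eta$. Since $f_v\le1/2$, its complement changes by a factor at most $2-e^{-\eta}\le e^\eta$. This is therefore an $\eta$-DO second stage.

We have $f_v(y)=1/2$ on $S$, and $f_v(y)\le\frac12e^{-\eta(c+1)}$ outside $\mathcal N(S)$. Apply the privacy of the pipeline to the event that the reserved address is accessed:
$$\tfrac12\Pr[\mathsf{Exec}(x)\in S]\le\tfrac12e^\epsilon\left(\Pr[\mathsf{Exec}(x')\in\mathcal N(S)]+e^{-\eta(c+1)}\right)+\delta.$$
Multiplying by two proves the lemma. ∎

*Proof of Theorem 1.2.* Take $\eta=3$, $\epsilon=3c+1$, and $\delta=1/8$. Lemma 5.1 gives NPDO with radius $c$ and additive parameter $1/4+e^{-2}<1/2$. Since $c$ is constant, Theorem 3.1 gives the lower bounds.

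For the upper bounds, run $\mathsf{AltCompact}$ with parameters $(1,1/n)$ and regard $(v,y)$ as its output. Call two such outputs neighbors if their views agree and their arrays are related by $\sim_c$. The algorithm is still NPDO. By group privacy, every 3-DO second stage is $(3c,0)$-DO for this relation. Theorem 2.2 completes the proof. ∎

**Corollary 5.2.** *Suppose a $g$-padded compaction algorithm has expected running time $O(n)$, with $g\le n^{1-\Omega(1)}$. If its pipeline with every 1-DO second stage is $(\epsilon,\frac18)$-DO, then $\epsilon\ge(\frac12-o(1))\log^*n$.*

*Proof.* Apply Lemma 5.1 with $\eta=1$ and $c=\lceil\epsilon\rceil+1$. The additive parameter is again below $1/2$. Theorem 3.1 gives $\log^{(2c-1)}(n/(g+1))\le10\epsilon+O(1)$. Hence $\log^*n\le2\epsilon+\log^*(\epsilon+2)+O(1)$. ∎

## 6 Application: Optimality of Edit-Distance Compaction

In this section, the output of tight compaction is the list of its $k$ balls. We adapt the shifting argument of [CCMS19]. There, shifts are forced by the order requirement. Here they are forced by neighbor preservation.

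**Theorem 6.1.** *Suppose a tight compaction algorithm is $(\epsilon,\delta)$-NPDO from $\sim_1$ to edit distance one. Let $s$ be an integer with $4\le s\le n/8$ and $se^{\epsilon s}\delta\le1/6$. Then its expected running time is at least $n\log(s/4)/(24(r+1))$.*

*Proof.* Fix distinct balls $j_1,\dots,j_s$, and let $X_t=[n]\setminus\{j_1,\dots,j_t\}$. An output for $X_t$ has exactly one neighbor that is a correct output for $X_{t+1}$, namely the list obtained by deleting $j_{t+1}$.

Let $W_s$ be the support of $\mathsf{Exec}(X_s)$. For $t<s$, let $W_t$ contain those $(v,y)$ in the support of $\mathsf{Exec}(X_t)$ for which deleting $j_{t+1}$ from $y$ gives a pair in $W_{t+1}$. Applying NPDO to the rest of the support gives
$$\Pr[\mathsf{Exec}(X_t)\notin W_t]\le e^\epsilon\Pr[\mathsf{Exec}(X_{t+1})\notin W_{t+1}]+\delta.$$
Thus $(v,y_0)\leftarrow\mathsf{Exec}([n])$ lies in $W_0$ with probability at least $5/6$. In that event, all the lists $y_0,\dots,y_s$ obtained by successive deletions occur in executions with the same view $v$.

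Now choose the sequence $j_1,\dots,j_s$ uniformly and independently of this execution. The number of chosen balls among the first $\lceil n/2\rceil$ positions of $y_0$ is at most $s$ and has mean at least $s/2$. It is therefore at least $s/4$ with probability at least $1/3$. Both events hold with probability at least $1/6$.

When they do, consider the $u\ge s/4$ lists that immediately follow a deletion from the first half of $y_0$. At least $\lfloor n/2\rfloor-s\ge n/4$ balls of the second half survive all deletions. Each occupies $u$ distinct positions in these lists. By (1) and convexity, its average cost over these positions is at least $\log u$. One of the lists thus has total cost at least $(n/4)\log(s/4)$, and (2) gives $(r+1)|v|\ge(n/4)\log(s/4)$. Taking expectations proves the theorem. ∎

For constant $\epsilon$ and $\delta\le n^{-\Omega(1)}$, we may take $s=\Theta(\log n)$, which proves Theorem 1.3. Hamming neighbors are also edit neighbors, so the bound covers the input relation of [ZSCM23]. It matches their running time when, in addition, $\log(1/\delta)$ is polylogarithmic in $n$.

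## A Discussion: What Remains Open

**Linear time.** Our algorithm spends $O(n)$ time on each level. It therefore reaches time $O(n\log^*n)$ at radius $\frac12\log^*n+O(1)$. For constant $\epsilon$ and $g\le n^{1-\Omega(1)}$, Theorem 3.1 shows that linear time needs radius at least $\frac12\log^*n-O(1)$. We do not know whether linear time is attainable at radius $O(\log^*n)$.

**Larger edit distance.** Our algorithms also give outputs at edit distance at most $c$, but our edit-distance lower bound covers only distance one. A single insertion can shift a long interval, so the alternating path of Lemma 3.3 need not be short.

**Other models.** The lower bounds use indivisible elements, and their constants depend on the number of private registers. They do not address algorithms that encode elements jointly.
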